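\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Exact sample complexity exponents for\\ well-separated multi-target detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-target detection (MTD), a model of cryo-electron microscopy (cryo-EM) without particle picking, randomly transformed copies of a signal lie at unknown locations in one noisy measurement. The sample complexity is bounded from below by that of multi-reference alignment, and from above through the autocorrelations of a single occurrence. These bounds need not meet. We determine the true exponent for well-separated occurrences at deterministic grid locations, as the noise level $\sigma$ grows. Consider any two bounded laws for an occurrence, in any dimension $n$, at a density of at most $(2/3)^n$ times the maximum. The number of occurrences needed to tell them apart scales as $\sigma^{2d^*}$, with $d^*$ given by an explicit algebraic formula, except in one case where it lies between $\sigma^4$ and $\sigma^6$. In one dimension and at low density we settle that case too: it is decided by the positive real roots of the polynomials of the mean signals. For a pixelated cryo-EM model with molecules of nonzero mass, any moment-based guarantee $\sigma^{2b}$, $b\ge2$, for picked particles yields $\sigma^{2b+2}$ for raw micrographs. For circular translations with a generic known distribution, both $\sigma^4$ and $\sigma^6$ occur, and the exponent can change with the density.
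\end{abstract}

\section{Introduction}

Let $Q=\{0,\dots,L-1\}^n$ and $\Lambda=\{0,\dots,LM-1\}^n$. In the multi-target detection (MTD) problem~\cite{BBLLS19} one observes
\begin{equation}\label{eq:model}
 y[j]=u[j]+\sigma\xi[j],\qquad u[j]=\sum_{t\in S}X_t[j-t],\qquad j\in\Lambda .
\end{equation}
Here $S\subset\Z^n$ is a deterministic unknown set of $N$ locations, and $\xi$ is standard white Gaussian noise. The occurrences $X_t$ are i.i.d.\ copies of a bounded random array $X$ supported on $Q$, independent of $\xi$. The usual choice is $X=g\cdot x$, where $g$ has distribution $\rho$ on a compact group $G$, and the task is to estimate the orbit of $x$. We allow any bounded law for $X$, and ask how fast $N$ must grow with $\sigma$.

\medskip\noindent\textbf{Motivation: Cryo-EM.}
Take $n=2$ and let $X$ be a tomographic projection of a randomly rotated molecule. Then \eqref{eq:model} describes a micrograph. Small molecules cannot be located reliably in a micrograph~\cite{Henderson}, which led to the proposal to reconstruct them without particle picking~\cite{BBLLS23}. If the locations are known, the problem becomes multi-reference alignment (MRA). Its sample complexity is $\sigma^{2b}$, where $b$ is the lowest order of moments that identifies the signal~\cite{APS,BNR,BBKNPW}. To know what is lost by giving up particle picking, one needs the corresponding formula for MTD.

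Balanov, Kreymer and Bendory~\cite{BKB} asked how the sample complexity of \eqref{eq:model} depends on the group, the distribution and the arrangement. They proved the lower bound $\sigma^{2b}$. For well-separated occurrences they proved the upper bound $\sigma^{2a}$, where $a$ is the lowest identifying order of the autocorrelations of one occurrence. For rotations in a continuous model, under a boundary condition on the signal, Balanov, Bendory and Edidin~\cite{BBE} placed the sample complexity between $\sigma^{2b}$ and $\sigma^{2b+4}$. Abraham et al.~\cite{ABBE} treated Markovian and hard-core random locations, without a group action, through an induced MRA model on patches. Little et al.~\cite{LSSY} studied bispectrum inversion in a functional model. To our knowledge, no formula for the exponent was available for a general group and distribution.

\medskip\noindent\textbf{Contribution.}
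We give such a formula for well-separated occurrences. Encode the moments of $X$ as polynomials in a translation variable. Two laws are separated in MRA when their polynomials are \emph{unequal}, and by autocorrelations when the \emph{values at $\one$} are unequal. Let $r$ be the first order at which the polynomials are \emph{not proportional}. Put $\kappa=2$ if both laws have mean zero, and $\kappa=1$ otherwise. Theorem~\ref{thm:main} shows that, at densities $N/M^n\le3^{-n}$, the sample complexity is $\sigma^{2d^*}$ with
\begin{equation}\label{eq:formula}
 d^*=\min\{a,\;r+\kappa\}.
\end{equation}
There is one exceptional case, $\kappa=1$, $r=2$, $a\ge3$, in which it lies between $\sigma^4$ and $\sigma^6$. No genericity is assumed. Theorem~\ref{thm:roots} decides the exceptional case for $n=1$ at low density, so that in this regime the exponent is known for every pair of laws. Both bounds of~\cite{BKB} can be strict at once (Theorem~\ref{thm:cyclic}).

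The upper bound comes from correlations between \emph{different} occurrences, which no separated arrangement of positive density can erase. The lower bound hides all remaining information by shifting each occurrence at random, according to the energy profile of the competing law.

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:ac} and~\ref{sec:mra} develop the tools for the upper and lower bounds. Section~\ref{sec:results} states the main results and applies them to cryo-EM and to circular translations, and Section~\ref{sec:outlook} lists what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions on the MTD model}

A subset of $\Z^n$ is \emph{separated} if distinct points are at $\ell^\infty$ distance at least $2L$. This is the well-separated condition of~\cite{BKB}. We fix $n$, $L$ and a density $0<\gamma<2^{-n}$, where $2^{-n}$ is the density of the closest packing. We write
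\[
 N=\lfloor\gamma M^n\rfloor,\qquad V=|\Lambda|,\qquad \lambda=\gamma/L^n .
\]
All limits are taken as $\sigma,M\to\infty$, and $\sigma$ and $\gamma$ are known. A set $S$ is \emph{admissible} if it is separated, has exactly $N$ points, and lies in $\Lambda^+=\Lambda-Q$. Thus occurrences may be cropped by the border.

\begin{remark}
For $n=1$ cropping can be forbidden without changing any result. At most two occurrences are cropped, and deleting them changes the law of $y$ by $O(1/\sigma)$ in total variation.
\end{remark}

\subsection{Sample complexity definition}

Let $X$ and $X'$ be bounded random arrays on $Q$, not both identically zero. Primes denote objects attached to $X'$.

\begin{definition}[Pairs]
The pair is \emph{distinguishable} if some test between the two laws has errors tending to zero uniformly over admissible sets. It is \emph{indistinguishable} if, for every test, the sum of the two worst-case error probabilities is at least $1-o(1)$. Its \emph{sample complexity is $\sigma^{2d}$} if it is distinguishable whenever $N=\omega(\sigma^{2d})$ and indistinguishable whenever $N=o(\sigma^{2d})$.
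\end{definition}

For estimation, let the law of $X$ depend on a parameter $\theta$ in a compact metric space $\Theta$. We assume that $X$ is uniformly bounded, that its moments are continuous in $\theta$, and that $X\not\equiv0$ at the true parameter. The target is a closed set $[\theta]\ni\theta$, called the orbit. In the basic example, $\theta=x$ and $[\theta]=\Theta\cap G\cdot x$. Proposition~\ref{prop:estimator} constructs, for each $d$, one estimator $\hat\theta_d$ for all of $\Theta$.

\begin{definition}[Estimation]
The \emph{sample complexity at $\theta$ is $\sigma^{2d}$} if both of the following hold. When $N=\omega(\sigma^{2d})$, the mean squared distance from $\hat\theta_d$ to $[\theta]$ tends to zero uniformly over admissible sets. When $N=o(\sigma^{2d})$, some fixed $\theta'\notin[\theta]$ is indistinguishable from $\theta$.
\end{definition}

\section{Autocorrelation analysis}\label{sec:ac}

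A \emph{pattern} of order $|\ell|=k\ge1$ is a tuple $\ell=(\ell_1,\dots,\ell_k)$ of points of $\Z^n$ with $\ell_1=0$. Repetitions are allowed. We write $z^j=z_1^{j_1}\cdots z_n^{j_n}$, $\one=(1,\dots,1)$ and $\tilde f(z)=f(z_1^{-1},\dots,z_n^{-1})$.

\begin{definition}[Moment polynomials]
The moment polynomial of $X$ with pattern $\ell$ is
\[
 m_\ell(z)=\sum_{j\in Q}\E\big[X[j+\ell_1]\cdots X[j+\ell_k]\big]\,z^j .
\]
The \emph{mean polynomial} is $m=m_{(0)}$. For a pair $X,X'$ we define the following orders, with $\min\emptyset=\infty$.
\begin{itemize}
\item $a$ is the least $k$ such that $m_\ell(\one)\ne m'_\ell(\one)$ for some $|\ell|=k$.
\item $b$ is the least $k$ such that $m_\ell\ne m'_\ell$ for some $|\ell|=k$.
\item $r$ is the least $k$ such that no nonzero rational function $R$ satisfies $m'_\ell=R\,m_\ell$ for all $|\ell|\le k$.
\end{itemize}
We put $\kappa=2$ if $m=m'=0$ and $\kappa=1$ otherwise, and define $d^*$ by \eqref{eq:formula}.
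\end{definition}

The coefficients of the $m_\ell$ are the MRA moments, and the numbers $m_\ell(\one)$ are the autocorrelations of one occurrence. Note that $r\ge\kappa$.

We use autocorrelations of $y$ at all lags, including those longer than the signal. Their limits depend on the arrangement, which leads to the next definition.

\begin{definition}[Matching]
The arrays $X$ and $X'$ \emph{match to order $d$} if there are stationary random separated sets $S,S'\subset\Z^n$, independent of the occurrences and with $\Prob(0\in S)=\Prob(0\in S')=\lambda$, whose noiseless fields $u,u'$ have the same moments up to order $d$.
\end{definition}

\begin{proposition}\label{prop:estimator}
For each $d$ there is an estimator $\hat\theta_d$ with the following property. If $N=\omega(\sigma^{2d})$, then for every $\theta\in\Theta$, the mean squared distance from $\hat\theta_d$ to the set of parameters that match $\theta$ to order $d$ tends to zero, uniformly over admissible sets. In particular, a pair that does not match to order $d$ is distinguishable when $N=\omega(\sigma^{2d})$.
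\end{proposition}

\begin{proposition}\label{prop:pair}
Suppose that $X$ and $X'$ match to order $d$, and let $p(z)=\sum_{w\ne0}\Prob(0,w\in S)z^w$, a formal Laurent series. Then
\begin{equation}\label{eq:pair}
 \tilde m_\ell\,m_{h}\,p=\tilde m'_\ell\,m'_{h}\,p'
 \qquad\text{for all patterns with }|\ell|+|h|\le d .
\end{equation}
Moreover, $d<d^*$.
\end{proposition}

The products in \eqref{eq:pair} are higher-order versions of the factorization into form factor and structure factor in scattering theory. Cross terms of this kind appear in~\cite{LBBS,KB}, where they are fitted as a nuisance. We instead eliminate $p$ and $p'$ by cross-multiplication, in the spirit of multichannel blind deconvolution~\cite{XLTK}. This is possible because no nonzero Laurent polynomial annihilates $p$, whatever the arrangement.

\section{Multi-reference alignment with random shifts}\label{sec:mra}

The reduction to MRA in~\cite{BKB} reveals the locations. A sharp bound must keep them hidden, and then the data no longer consist of independent samples. The following lemma extends the moment-matching bound of~\cite{BNR,APS} to dependent fields. A field is \emph{$K$-dependent} if its restrictions to sets at distance greater than $K$ are independent.

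\begin{lem}\label{lem:kl}
Fix $d\ge0$ and $K$. Let $u,u'$ be $K$-dependent random fields on $\Lambda$, bounded by $K$, with equal moments up to order $d$. They may depend on $M$ and $\sigma$. If $V=o(\sigma^{2d+2})$, then the total variation distance between the laws of $u+\sigma\xi$ and $u'+\sigma\xi$ tends to zero.
\end{lem}

Let $\tau$ be a random shift in $\{0,\dots,w\}^n$, independent of $X$, with generating polynomial $J(z)=\E z^\tau$. The shifted array $X[\,\cdot-\tau]$ has moment polynomials $Jm_\ell$. In MTD the shift can be absorbed into the unknown location. We may therefore use different shifts under the two hypotheses.

\begin{proposition}\label{prop:lower}
Let $J,J'$ be generating polynomials of random shifts in $\{0,\dots,w\}^n$. Let $\gamma<(L/(2L+w))^n$ and $0\le d<a$. Assume one of the following:
\begin{enumerate}
\item[(A)] $Jm_\ell=J'm'_\ell$ for all $|\ell|\le d-\kappa$;
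\item[(B)] $d=2$, and $f=Jm$ and $f'=J'm'$ satisfy $f\tilde f=f'\tilde f'$.
\end{enumerate}
Then the pair is indistinguishable when $N=o(\sigma^{2d+2})$.
\end{proposition}

With $J=J'=1$ and $w=0$, this applies at every density $\gamma<2^{-n}$.

\section{Sample complexity bounds}\label{sec:results}

\subsection{Arbitrary groups and distributions}

Call a pair \emph{exceptional} if $\kappa=1$, $r=2$ and $a\ge3$. For such a pair both means are nonzero and $d^*=3$.

\begin{thm}\label{thm:main}
Let $n\ge1$, and let $X,X'$ be bounded random arrays on $Q$, not both identically zero.
\begin{enumerate}
\item If $d^*<\infty$, then for every $\gamma<2^{-n}$ the pair is distinguishable when $N=\omega(\sigma^{2d^*})$.
\item If the pair is not exceptional and $\gamma\le3^{-n}$, its sample complexity is $\sigma^{2d^*}$. For $d^*=\infty$ this means that it is indistinguishable whenever $N$ is polynomial in $\sigma$.
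\item An exceptional pair is indistinguishable when $N=o(\sigma^4)$, for every $\gamma<2^{-n}$.
\end{enumerate}
\end{thm}

\begin{corollary}\label{cor:est}
Let $\gamma\le3^{-n}$, and let $d^*(\theta)$ be the supremum of $d^*$ over the pairs $(\theta,\theta')$ with $\theta'\notin[\theta]$. Suppose that it is finite and attained at a non-exceptional pair; the latter is automatic unless $d^*(\theta)=3$. Then the sample complexity at $\theta$ is $\sigma^{2d^*(\theta)}$.
\end{corollary}

Formula \eqref{eq:formula} does fail for some exceptional pairs. The reason is that the coefficients of $p$ are probabilities, and their nonnegativity carries information.

\begin{thm}\label{thm:roots}
Let $X,X'$ be exceptional, and put $\Phi=m'\tilde m'/(m\tilde m)$.
\begin{enumerate}
\item In any dimension, the sample complexity is $\sigma^6$ if $\Phi=1$. It is also $\sigma^6$ if $\gamma\le3^{-n}$ and both means are entrywise nonnegative.
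\item Let $n=1$. If the rational function $\Phi$ has a zero or a pole in $(0,\infty)$, the sample complexity is $\sigma^4$ for every $\gamma<1/2$. Otherwise there is $\gamma_0>0$, depending on the pair, such that it is $\sigma^6$ for every $\gamma<\gamma_0$.
\end{enumerate}
\end{thm}

\subsection{MTD with rotations and projections}

Either of the following conditions forces the proportionality factor to be $1$. The answer can then be expressed through the MRA order $b$.
\begin{enumerate}
\item[(C1)] The masses $\sum_jX[j]$ and $\sum_jX'[j]$ are deterministic and nonzero, and for some fixed $c\in\R^n$ we have $\sum_j(j-c)X[j]=\sum_j(j-c)X'[j]=0$ almost surely.
\item[(C2)] $\E\big[X[0]\,X[(L-1)\one]\big]\ne0$.
\end{enumerate}
Condition (C2) is a discrete analogue of the antipodal condition of~\cite{BBE}.

\begin{corollary}\label{cor:cryo}
Assume (C1) or (C2), and let $\gamma<2^{-n}$. If the pair matches to order $d\ge\kappa+2$, its MRA moments agree up to order $d-\kappa$. If $2\le b<\infty$, its sample complexity is $\sigma^{2\min\{a,\,b+\kappa\}}$. If $b=1$, it is distinguishable when $N=\omega(\sigma^6)$.
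\end{corollary}

To apply this to cryo-EM, let $x$ be an integrable function on $\R^3$ with nonzero mass and centroid at the origin. Let $\Pi:\R^3\to\R^2$ drop the last coordinate, and put
\[
 X[j]=\int\psi(j-c-\Pi gv)\,x(v)\,dv,\qquad \psi(s)=(1-|s_1|)_+(1-|s_2|)_+ .
\]
Here $g$ has an arbitrary distribution on $\mathrm{SO}(3)$, $c$ is the center of $Q$, and $x$ is supported in a ball small enough that $X$ is supported on $Q$. Since $\sum_j\psi(j-s)=1$ and $\sum_jj\,\psi(j-s)=s$, any two such laws satisfy (C1), with $\kappa=1$. This remains true after convolution with a common finitely supported filter of nonzero sum, with $Q$ enlarged accordingly.

Suppose, then, that moments of picked particles up to order $b\ge2$ determine the orbit of a molecule within a compact class of such models. By Corollary~\ref{cor:cryo} and Proposition~\ref{prop:estimator}, $\omega(\sigma^{2b+2})$ unpicked particles suffice. For a given pair with MRA order $b\ge2$, the extra factor $\sigma^2$ is needed exactly when $a>b$.

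\subsection{One-dimensional MTD with circular translations}

For $G=\Z_L$ with a non-uniform distribution, the exponent was left undetermined in~\cite{BKB}. Suppose first that $\rho$ is known and that $\Theta\ni x$ is a closed ball centered at the origin. Call $x'\in\R^L\setminus\{x\}$ a \emph{rival} of $x$ if $g\cdot x$ and $g\cdot x'$ have the same autocorrelations of orders one and two. \emph{Generic} means outside a proper algebraic subset.

\begin{thm}\label{thm:cyclic}
Let $n=1$, $L\ge3$, $G=\Z_L$, and let $\rho$ be known. For generic $(x,\rho)$, the set of rivals is finite, nonempty and disjoint from the orbit of $x$. Moreover:
\begin{enumerate}
\item If $m$ has a positive root, or if the mean polynomial of every rival has one, the sample complexity at $x$ is $\sigma^4$ for every $\gamma<1/2$.
\item Otherwise it is $\sigma^6$ for all sufficiently small $\gamma$, and $\sigma^4$ for all $\gamma$ sufficiently close to $1/2$.
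\end{enumerate}
For generic $x$, and generic $\rho$ close enough (depending on $x$) to the point mass at the identity, case 1 holds if and only if $\sum_jx[j]z^j$ has a positive root. Thus each case holds on a nonempty open set.
\end{thm}

In case 1, the MRA lower bound is $\sigma^2$, since the mean determines $x$ for generic $\rho$. The single-occurrence upper bound is at best $\sigma^6$, since a rival exists. The true answer lies strictly between them.

\begin{remark}
If $\rho$ is unknown, the sample complexity at a generic $(x,\rho)$ is $\sigma^6$ for all $L\ge3$ and $\gamma<1/2$. For the lower bound, apply Proposition~\ref{prop:lower}(B), without shifts, to $X$ and its reversal. For the upper bound, (C2) holds, so matching to order three forces the first two MRA moments to agree. These determine the orbit when $x$ has a non-vanishing DFT and $\rho$ is aperiodic~\cite{ABLPSS}. The same argument gives $\sigma^6$ for the trivial group, as conjectured in~\cite{BKB}, whenever $x[0]x[L-1]\ne0$ and $x$ differs from its reversal.
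\end{remark}

\section{Outlook}\label{sec:outlook}

\noindent\textbf{The remaining cases.}
For $n\ge2$, exceptional pairs are classified only under the conditions of Theorem~\ref{thm:roots}(1). Above the stated density thresholds, the exponent of a general pair is also open. Theorem~\ref{thm:cyclic} shows that a formula covering all pairs at all densities must depend on $\gamma$.

\medskip\noindent\textbf{Other arrangements.}
Our lower bounds carry over to the non-overlapping model, which allows more arrangements. Our upper bounds use the separation $2L$. Independent sub-pixel offsets can be absorbed into $X$ and are covered by Theorem~\ref{thm:main}. Deterministic offsets are not.

\medskip\noindent\textbf{Constants and algorithms.}
The analysis of $\hat\theta_d$ uses compactness, and gives neither constants nor an efficient algorithm. The results suggest adding lags longer than the particle to existing autocorrelation methods, together with the constraint $p\ge0$.

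\appendix
\section{Proofs}

Constants $C$ and those in $O(\cdot)$ do not depend on $M$, $\sigma$ or the admissible set.

\subsection{Proof of Proposition~\ref{prop:estimator}}

Let $\mathcal P$ be the set of laws of random separated subsets of $\Z^n$. It is compact in the weak topology. Let $\mathcal P_\lambda$ be the closed subset of stationary laws with $\Prob(0\in S)=\lambda$. For $|\ell|\le d$, let $A_\ell(\theta,\pi)=\E\prod_iu[\ell_i]$, where $S\sim\pi$. Only finitely many locations affect this expectation, so it is continuous on $\Theta\times\mathcal P$. Put $A=(A_\ell)_{|\ell|\le d}$, and fix a metric $\delta$ inducing the product topology on these countably many coordinates.

In the product $\prod_iy[j+\ell_i]$, collect repeated factors and replace each power $y[v]^k$ by $\sigma^k\mathrm{He}_k(y[v]/\sigma)$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. The result has conditional mean $\prod_iu[j+\ell_i]$ given $u$. Sum it over those $j$ for which all indices lie in $\Lambda$, divide by $V$, and call the result $\hat A_\ell$. For fixed $S$ the field $y$ is $L$-dependent. Hence
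\[
 \Var\hat A_\ell=O_\ell(\sigma^{2d}/V),\qquad
 \E\hat A_\ell=A_\ell(\theta,\pi_S)+O_\ell(1/M),
\]
where $\pi_S$ is the law of $S-j$ for $j$ uniform on $\Lambda$. Let $(\hat\theta_d,\hat\pi)$ be the first term of a fixed dense sequence in $\Theta\times\mathcal P_\lambda$ that minimizes $\delta(\hat A,A(\cdot))$ up to an error $1/M$.

Take any sequence of admissible sets. Every subsequence has a further subsequence along which $\pi_S$ converges to some $\pi$. The boundary of $\Lambda$ is negligible and $N/V\to\lambda$, so $\pi\in\mathcal P_\lambda$. Along this subsequence $\hat A\to A(\theta,\pi)$ in probability, and therefore $A(\hat\theta_d,\hat\pi)\to A(\theta,\pi)$ in probability. By compactness and continuity, $(\hat\theta_d,\hat\pi)$ approaches the fiber of $A$ through $(\theta,\pi)$. Every parameter in that fiber matches $\theta$ to order $d$. Since $\Theta$ is bounded, the convergence also holds in mean square. Since the sequence of sets was arbitrary, it is uniform. The last assertion is the case where $\Theta$ has two points.\qed

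\subsection{Proof of Proposition~\ref{prop:pair}}

If a pattern has diameter at least $L$, its moment polynomials vanish. So consider patterns of smaller diameter, and put $u_\ell[j]=\prod_iu[j+\ell_i]$. Pixels of different occurrences are at distance at least $L+1$. Therefore
\[
 u_\ell[j]=\sum_{t\in S}\prod_iX_t[j-t+\ell_i],
\]
and the term indexed by $t$ is supported on $t+Q$. In particular $\E u_\ell[0]=\lambda m_\ell(\one)$, which gives $d<a$.

Now expand $\E\,u_\ell[0]u_h[v]$. Terms coming from a single occurrence vanish unless $\|v\|_\infty<L$. Terms coming from two occurrences vanish unless $\|v\|_\infty>L$. Two occurrences with offset $w$, evaluated at their own pixels $j_1$ and $j_2$, contribute to $v=w+j_2-j_1$. By independence,
\[
 \sum_{\|v\|_\infty>L}\E\big[u_\ell[0]u_h[v]\big]z^v=\tilde m_\ell\,m_h\,p .
\]
This proves \eqref{eq:pair}.

\begin{lem}\label{lem:torsion}
If $f$ is a Laurent polynomial and $fp=0$, then $f=0$.
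\end{lem}

\begin{proof}
The function $w\mapsto\Prob(0,w\in S)$ is positive definite. It therefore equals $\int\zeta^{-w}d\nu(\zeta)$ for a nonnegative measure $\nu$ on the torus, of total mass $\lambda$. Let $\nu_0$ be the Haar probability measure. Then $p$ corresponds to $\nu-\lambda\nu_0$, and $fp=0$ says that $f\cdot(\nu-\lambda\nu_0)=0$.

If $f\ne0$, its zero set is $\nu_0$-null, and $\nu=\lambda\nu_0$ off this set. That accounts for the whole mass of $\nu$. So $\nu=\lambda\nu_0$ and $p=0$. But then $S$ has at most one point almost surely, whereas its expected number of points in a large box exceeds one.
\end{proof}

It remains to show that $d<r+\kappa$. This is clear if $d<2\kappa$, so let $d\ge2\kappa$. After exchanging $X$ and $X'$ if necessary, there is a pattern $\ell$ of order $\kappa$ with $m_\ell\ne0$: either $(0)$ or $(0,0)$. By \eqref{eq:pair} with $h=\ell$ and Lemma~\ref{lem:torsion}, also $m'_\ell\ne0$. Let $|h|\le d-\kappa$. Multiply the identity for $(\ell,h)$ by $m'_\ell$, multiply the identity for $(\ell,\ell)$ by $m'_h$, and subtract. This gives
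\[
 \tilde m_\ell\,(m_hm'_\ell-m_\ell m'_h)\,p=0 .
\]
By Lemma~\ref{lem:torsion}, $m'_h=Rm_h$ with $R=m'_\ell/m_\ell\ne0$. Hence $r>d-\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:kl}}

We use the cumulant bound of F\'eray, M\'eliot and Nikeghbali~\cite[Chapter 9]{FMN}. Let $W$ be a sum of $V$ real variables, each bounded by $B$, that have a dependency graph of maximal degree $\Delta$. Then $|\cum_k(W)|\le2^{k-1}k^{k-2}V(\Delta+1)^{k-1}B^k$. For $K$-dependent summands this gives
\begin{equation}\label{eq:cum}
 |\cum_k(W)|\le V\,k!\,(CB)^k .
\end{equation}
By polarization, \eqref{eq:cum} also holds for complex summands, with a larger $C$.

Put $\epsilon=1/\sigma$ and rescale the data to $y=\epsilon u+\xi$. Its density with respect to the standard Gaussian is $Z(\epsilon,y)$, where
\[
 Z(\zeta,y)=\E_u e^{H},\qquad H=\sum_{j\in\Lambda}\big(\zeta y[j]u[j]-\zeta^2u[j]^2/2\big).
\]
Let $\varrho_y=c_0/(1+\|y\|_\infty)$, with $c_0>0$ a small constant. By \eqref{eq:cum}, the series $\sum_k\cum_k(H)/k!$ converges uniformly on the complex disc $|\zeta|\le\varrho_y$. It defines a holomorphic logarithm of $Z$ there, bounded by $V$ and real for real $\zeta$. Write
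\[
 F(\zeta,y)=\log Z-\log Z'=\sum_k\zeta^kF_k(y),\qquad |F_k(y)|\le2V\varrho_y^{-k}.
\]
We need three facts.

First, $F_k=0$ for $k\le d$. Indeed, the $k$th Taylor coefficient of $Z$ depends only on the moments of $u$ of order $k$.

Second, a joint cumulant vanishes unless its sites form a connected set in the dependency graph. So, for fixed $k$, $F_k$ is a sum of $O(V)$ monomials in $y$ of degree at most $k$, with bounded coefficients. The expectations of such a monomial at $\epsilon u+\xi$ and at $\epsilon u'+\xi$ differ by $O(\epsilon^{d+1})$, because the moments up to order $d$ agree. Writing $\E$ and $\E'$ for the two laws of $y$, we get $(\E-\E')F_k=O(V\epsilon^{d+1})$.

Third, for every $y$,
\[
 \Big|F(\epsilon,y)-\sum_{k\le2d+2}\epsilon^kF_k(y)\Big|\le CV(\epsilon/\varrho_y)^{2d+3}.
\]
For $\epsilon\le\varrho_y/2$ this follows by summing the tail of the series. For $\epsilon>\varrho_y/2$ it follows from the bound on $F_k$ and the direct estimate $|F(\epsilon,y)|\le CV\epsilon(1+\|y\|_\infty)$.

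Under both laws, $\E(1+\|y\|_\infty)^{2d+3}=O((\log2V)^{d+3/2})$. Also $\log V=O(\log\sigma)$. The sum of the two Kullback--Leibler divergences is therefore
\[
 (\E-\E')F(\epsilon,y)=O\big(V\epsilon^{2d+2}\big)+O\big(V\epsilon^{2d+3}(\log\sigma)^{d+3/2}\big)=o(1).
\]
Pinsker's inequality completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We first construct a background arrangement, and then show that the number of occurrences can be fixed at no cost.

\begin{lem}\label{lem:base}
Let $D\ge1$ be an integer and $0<\lambda_0<D^{-n}$. There is a stationary, finitely dependent random set $S_0\subset\Z^n$ with $\Prob(0\in S_0)=\lambda_0$ whose points are at distance at least $D$ from each other.
\end{lem}

\begin{proof}
Give the sites i.i.d.\ uniform labels. Let $\omega(t)$ be the site with the largest label in $t+[-H,H]^n$. Keep $t$ if $t\equiv\omega(t)$ modulo $D$ and $\omega(t')=\omega(t)$ whenever $\|t'-t\|_\infty<D$. Two kept sites at distance less than $D$ are congruent modulo $D$, hence equal. As $H\to\infty$, the probability of the first condition tends to $D^{-n}$, and that of the second tends to $1$. Fix a large $H$ and thin the kept sites independently.
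\end{proof}

\begin{lem}\label{lem:count}
Let $S\subset\Lambda^+$ be a random separated set, independent of the occurrences. Suppose that $\E|S|=N+s$ and $\Var|S|=o(s^2)$, where $0<s=o(\sigma\sqrt V)$. Then there is a random admissible set, independent of the occurrences, whose observation is within $o(1)$ in total variation of the observation generated by $S$.
\end{lem}

\begin{proof}
By Chebyshev's inequality, $N\le|S|\le N+2s$ with probability $1-o(1)$. On this event, delete a uniformly random subset $I\subset S$ of size $|S|-N$. Off this event, use any fixed admissible set.

Condition on $S$, within the event, and on all the occurrences. Before deletion the observation is Gaussian, and after deletion it is a Gaussian mixture. Let $u_I$ be the deleted part of the field, and let $I'$ be an independent copy of $I$. The occurrences have disjoint supports, so the $\chi^2$ divergence of the mixture from the Gaussian satisfies
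\[
 1+\chi^2=\E e^{\langle u_I,u_{I'}\rangle/\sigma^2}\le\E e^{C|I\cap I'|/\sigma^2}
 \le\exp\Big(\frac{4s^2}{N}\big(e^{C/\sigma^2}-1\big)\Big)=1+o(1).
\]
The second inequality bounds the hypergeometric moment generating function by the binomial one~\cite[Theorem 4]{Hoeffding}. Now average over the conditioning.
\end{proof}

Take $S_0$ from Lemma~\ref{lem:base} with $D=2L+w$ and $\lambda<\lambda_0<D^{-n}$. Choose $s$ with $\sqrt V\ll s\ll\min\{\sigma\sqrt V,V\}$. Thin $S_0$ independently to the intensity $(N+s)/|\Lambda^+|$, which tends to $\lambda$. Under the first hypothesis, put an occurrence of $X$ at $t+\tau_t$ for each $t\in S_0$, where the $\tau_t$ are i.i.d.\ with generating polynomial $J$. Under the second, use $X'$ and $J'$. The resulting locations are separated and independent of the occurrences. The two fields are bounded and $K$-dependent for a fixed $K$.

Let $Y=X[\,\cdot-\tau]$. For $k\le d$, grouping the factors by occurrence gives
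\[
 \E\prod_{i=1}^ku[j_i]=\sum_{\mathcal B}\ \sum_{(t_B)\text{ distinct}}
 \Prob(t_B\in S_0\text{ for all }B\in\mathcal B)\prod_{B\in\mathcal B}\E\prod_{i\in B}Y[j_i-t_B],
\]
where $\mathcal B$ runs over the partitions of $\{1,\dots,k\}$. We compare the two hypotheses one partition at a time.

The one-block term is the intensity times an autocorrelation of $X$. It agrees because $d<a$. A partition with a block of size less than $\kappa$ contributes zero under both hypotheses. In every other partition with several blocks, all blocks have size at most $d-\kappa$, so under (A) the terms agree. Under (B), the only partition with several blocks consists of two singletons. Its term is a coefficient of $f\tilde f p_0$, where $p_0$ is the pair series of $S_0$, so it agrees too.

Lemma~\ref{lem:kl} now shows that the two observations are within $o(1)$ in total variation. The number of locations in $\Lambda^+$ has mean $N+s$ and variance $O(V)$. Lemma~\ref{lem:count} therefore replaces both random sets by admissible ones. Worst-case errors are at least the errors averaged over these sets, and the sum of the latter is at least $1-o(1)$.\qed

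\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:est}}

Part 1 follows from Propositions~\ref{prop:estimator} and~\ref{prop:pair}.

Let $d<d^*$ be finite. If $d<2\kappa$, all moment polynomials of order at most $d-\kappa$ vanish. Then Proposition~\ref{prop:lower}(A) applies without shifts, at every density. Taking $d=1$ proves part 3.

Now let $d\ge2\kappa$, and suppose that the pair is not exceptional. We have $a\ge3$ and $r>d-\kappa\ge\kappa$. If $\kappa=2$, this gives $r\ge3$. If $\kappa=1$, the value $r=2$ would make the pair exceptional, so again $r\ge3$. Hence there is $R\ne0$ with $m'_\ell=Rm_\ell$ for all $|\ell|\le\max\{2,d-\kappa\}$. Consider the energy profile
\[
 E(z)=m_{(0,0)}(z)=\sum_{j\in Q}\E\big[X[j]^2\big]z^j .
\]
Both $E$ and $E'$ have nonnegative coefficients, and $E(\one)=E'(\one)>0$ because $a\ge3$. So
\[
 J=E'/E'(\one),\qquad J'=E/E(\one)
\]
are generating polynomials of random shifts in $Q$, and $R=E'/E=J/J'$. Thus (A) holds with $w=L-1$. Since $(L/(3L-1))^n>3^{-n}$, the pair is indistinguishable when $N=o(\sigma^{2d+2})$. Taking $d=d^*-1$, or $d$ arbitrarily large if $d^*=\infty$, proves part 2.

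For the corollary, Proposition~\ref{prop:pair} shows that every parameter matching $\theta$ to order $d^*(\theta)$ lies in $[\theta]$. Proposition~\ref{prop:estimator} gives the upper bound, and part 2 gives the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:roots}}

Theorem~\ref{thm:main} already gives the upper bound $\sigma^6$ and the lower bound $\sigma^4$.

\medskip\noindent\emph{Part 1.}
If $\Phi=1$, apply Proposition~\ref{prop:lower}(B) without shifts. If the means are nonnegative, then $m(\one)=m'(\one)>0$. Apply (A) with $d=2$, $J=m'/m'(\one)$ and $J'=m/m(\one)$.

\medskip\noindent\emph{Part 2, a zero or pole prevents matching.}
Let $n=1$, and suppose that the pair matches to order two. Let $p_+$ be the part of $p$ with positive powers. By separation, the positive powers in \eqref{eq:pair} give $m\tilde m\,p_+=m'\tilde m'p'_+$. The series $p_+$ and $p'_+$ are nonzero and have coefficients in $[0,1]$. So they are finite and positive on $(0,1)$, and $\Phi=p_+/p'_+$ has no zero or pole there.

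With $\nu$ as in Lemma~\ref{lem:torsion}, dominated convergence gives $(1-z)p_+(z)\to\nu(\{1\})$ as $z\uparrow1$. Moreover $\lambda^2\le\nu(\{1\})\le\lambda$, because $\Prob(0,w\in S)-\lambda^2$ is a covariance function. The same holds for $p'_+$, so $\Phi(1)$ is finite and positive. Since $\Phi=\tilde\Phi$, there is no zero or pole in $(0,\infty)$. Thus a zero or pole excludes matching to order two, and Proposition~\ref{prop:estimator} gives the upper bound $\sigma^4$.

\medskip\noindent\emph{Part 2, no zero or pole.}
Let $R=m'/m$. The hypothesis says that $\ord_\alpha R+\ord_{1/\alpha}R=0$ for all $\alpha>0$. Hence $c=R(1)$ is finite and nonzero, and
\[
 R=c\,B\,R_0,\qquad B(z)=\prod_{0<\alpha<1}\Big(\frac{z-\alpha}{1-\alpha z}\Big)^{\ord_\alpha R}.
\]
Here $B\tilde B=1$, $R_0(1)=1$, and $R_0$ has no zero or pole in $(0,\infty)$. So $R_0$ is a power of $z$ times a ratio of polynomials that are positive on $[0,\infty)$. By P\'olya's theorem~\cite{Polya}, such a polynomial has nonnegative coefficients after multiplication by a large power of $1+z$. Therefore $R_0=J/J'$ for generating polynomials $J,J'$ of shifts in some $\{0,\dots,w\}$. With $f=Jm$ and $f'=J'm'$, we obtain $f'\tilde f'=c^2f\tilde f$. If $c^2=1$, Proposition~\ref{prop:lower}(B) finishes the proof.

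Suppose that $c^2\ne1$. Since $m(1)=m'(1)=c\,m(1)$, both means have sum zero. Exchanging the hypotheses if necessary, assume that $q=c^{-2}<1$. Then
\begin{equation}\label{eq:zero}
 f(1)=f'(1)=0,\qquad q\,f\tilde f=q^2f'\tilde f' .
\end{equation}
We compensate for $c$ by clustering the occurrences under the first hypothesis.

Let $V=o(\sigma^6)$ and $T=\lceil V^{1/3}\rceil$, so that $T=o(\sigma^2)$. Cut $\Lambda$ into $\lfloor V/T\rfloor\le T^2$ blocks of length $T$, and leave the remainder empty. Fill the blocks independently, as follows. Take $S_0$ from Lemma~\ref{lem:base} with $D=2L+w$ and $\lambda_0=1/(2D)$. Retain its point $t$, measured from the start of the block, independently with probability
\[
 \phi(t)=\beta\,(1-|4t/T-2|)_+,\qquad 0<\beta\le1 .
\]
Under the first hypothesis, keep all retained points with probability $q$, and otherwise keep none. Under the second, keep each independently with probability $q$. Attach the shifted occurrences $Y$ or $Y'$, whose mean polynomials are $f$ and $f'$. For large $T$, the locations are separated and all occurrences stay inside their blocks. Let $U,U'\in\R^T$ be the fields in one block.

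The profile $\phi$ is $O(1/T)$-Lipschitz. By \eqref{eq:zero}, the means of $U$ and $U'$ are entrywise $O(1/T)$, even given the coin of the block. Consider $\E U[i]U[j]-\E U'[i]U'[j]$. The one-occurrence terms are confined to $|i-j|\le C$. If $\phi$ is replaced by the constant $\phi(i)$ they cancel, since $a\ge3$, so they are $O(1/T)$. The two-occurrence terms equal
\[
 \sum_{t,t'}\phi(t)\phi(t')\big(\lambda_0^2+h(t'-t)\big)\big(q\,f[i-t]f[j-t']-q^2f'[i-t]f'[j-t']\big),
\]
where $h$ has finite support and $f[\cdot]$ denotes coefficients. The part with $\lambda_0^2$ factorizes and is $O(T^{-2})$. The part with $h$ is confined to $|i-j|\le C$. It vanishes for constant $\phi$ by \eqref{eq:zero}, so it is $O(1/T)$.

Subtract $\E U'$ from both fields. This preserves the estimates above. Put $\Delta_k=\E U^{\otimes k}-\E U'^{\otimes k}$. We have shown that $\|\Delta_1\|^2+\|\Delta_2\|^2=O(1/T)$.

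For higher orders, $\|\E U^{\otimes k}\|^2=\E W^k$, where $W$ is the inner product of two independent copies of $U$. Given the two block coins, $W$ is a sum of $T$ bounded, finitely dependent variables and has mean $O(1/T)$. By \eqref{eq:cum}, $\E W^3=O(T)$, and $|\E e^{\zeta W}|\le C$ on a complex disc of radius $1/(C\sqrt T)$. Cauchy's estimate gives $\E W^k/k!\le(C\sqrt T)^k$. The same bounds hold for $U'$.

We now argue as in~\cite{BNR}. Since $\E U'=0$, Jensen's inequality bounds the density of $U'+\sigma\xi$ from below by $e^{-\E\|U'\|^2/(2\sigma^2)}$ times that of $\sigma\xi$. Expanding the resulting Gaussian integral gives, for one block,
\[
 \chi^2\le e^{\E\|U'\|^2/(2\sigma^2)}\sum_{k\ge1}\frac{\|\Delta_k\|^2}{k!\,\sigma^{2k}}
 =O\Big(\frac1{T\sigma^2}+\frac T{\sigma^6}+\frac{T^2}{\sigma^8}\Big).
\]
There are at most $T^2$ independent blocks, so the total Kullback--Leibler divergence is $O(T/\sigma^2)=o(1)$.

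Finally, the number of occurrences has the same mean under both hypotheses. This mean is linear in $\beta$ and equals $(1+o(1))q\lambda_0\beta V/4$. The variance is $O(VT)$. Choose $s$ with $\sqrt{VT}\ll s\ll\min\{\sigma\sqrt V,V\}$. If $\lambda<q\lambda_0/4$, we can choose $\beta$ so that the mean is $N+s$. Lemma~\ref{lem:count} then applies, and the pair is indistinguishable.\qed

\subsection{Proof of Corollary~\ref{cor:cryo}}

\begin{lem}\label{lem:rigid}
Assume (C1) or (C2). If $a\ge3$ and $m'_\ell=Rm_\ell$ for all $|\ell|\le2$, then $R=1$.
\end{lem}

\begin{proof}
Under (C2), take $\ell=(0,(L-1)\one)$. Then $m_\ell$ and $m'_\ell$ are constants. They are equal because $a\ge3$, and nonzero by assumption.

Under (C1), the two masses have a common value $\mu=m(\one)\ne0$. For each coordinate $i$,
\[
 \sum_vv_i\,m_{(0,v)}(z)=\sum_jz^j\,\E\Big[X[j]\sum_k(k_i-j_i)X[k]\Big]=\mu\,(c_i-z_i\partial_i)m .
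\]
The same identity holds for $X'$. Hence $(c_i-z_i\partial_i)(Rm)=R\,(c_i-z_i\partial_i)m$, that is, $m\,z_i\partial_iR=0$. So $R$ is constant, and $m'(\one)=m(\one)\ne0$ gives $R=1$.
\end{proof}

If the pair matches to order $d\ge\kappa+2$, Proposition~\ref{prop:pair} gives $a\ge3$ and proportionality up to order $d-\kappa\ge2$. By Lemma~\ref{lem:rigid}, the MRA moments agree up to that order. So for $b\ge2$ the pair does not match to order $\min\{a,b+\kappa\}$. For $b=1$ we have $\kappa=1$, and the pair does not match to order three. Proposition~\ref{prop:estimator} gives the upper bounds. For the lower bound, apply Proposition~\ref{prop:lower}(A) without shifts and with $d=\min\{a,b+\kappa\}-1$.\qed

\subsection{Proof of Theorem~\ref{thm:cyclic}}

Identify a vector $x$ with the polynomial $x(z)=\sum_jx[j]z^j$. The second-order autocorrelations are the $L$ quadratic forms in $x$ that appear as coefficients of
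\[
 F_\rho(x)=\sum_g\rho(g)\,(g\cdot x)\,\widetilde{(g\cdot x)} .
\]
Note that $F_\rho(x)(1)=x(1)^2$. We allow complex $x$ and $\rho$, with $\sum_g\rho(g)=1$. A \emph{complex rival} is a vector $x'\ne x$ in $\C^L$ with $F_\rho(x')=F_\rho(x)$ and $x'(1)=x(1)$.

\begin{lem}\label{lem:generic}
For generic $(x,\rho)$ there are exactly $2^{L-1}-1$ complex rivals. None is a circular shift of $x$. For each of them, $m\tilde m$ and $m'\tilde m'$ have no common zero in $\C\setminus\{0\}$.
\end{lem}

\begin{proof}
By Chevalley's theorem, the parameters with these properties form a constructible set. It suffices to show that this set contains a nonempty Euclidean open set.

Start at the point mass $\rho=\delta_0$ and at $x=\prod_{i=1}^{L-1}(z-\alpha_i)$, with generic roots $\alpha_i$. The equation $x'\tilde x'=x\tilde x$ has the $2^L$ solutions $\pm x_I$, where
\[
 x_I=\prod_{i\notin I}(z-\alpha_i)\prod_{i\in I}(1-\alpha_iz),\qquad I\subset\{1,\dots,L-1\}.
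\]
They satisfy $x_I(1)=x(1)\ne0$. Each solution is simple. Indeed, $x_I$ has degree $L-1$ and is coprime to its reversal, so $h\tilde x_I+x_I\tilde h=0$ with $\deg h<L$ makes $h$ a scalar multiple of $x_I$, and then $h=0$.

By the implicit function theorem, these solutions extend holomorphically to a connected neighborhood of $(x,\delta_0)$. The condition $F_\rho^{-1}(0)=\{0\}$ holds at $\delta_0$ and is open. So nearby there are no solutions at infinity, and by B\'ezout's theorem there are no further solutions. The complex rivals are thus the branches through $x_I$ with $I\ne\emptyset$. For $L\ge3$ and generic $x$, a nontrivial circular shift changes $x[0]x[L-1]$, which is a coefficient of $x\tilde x$. So, after shrinking the neighborhood, no rival is a shift of $x$.

For each $I\ne\emptyset$, the resultant of $z^{L-1}m\tilde m$ and $z^{L-1}m'\tilde m'$ is holomorphic on the neighborhood. It remains to show that it is not identically zero. Fix $x$ and take $\rho=(1-s)\delta_0+s\delta_1$. Let $D_x$ be the polynomial with coefficients $x[j-1\bmod L]-x[j]$. The variance identity reads
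\[
 F_\rho(x)=m\tilde m+s(1-s)D_x\tilde D_x .
\]
So for $s\ne0,1$, any common zero of $m\tilde m$ and $m'\tilde m'$ is a zero of $D_x\tilde D_x-D_{x'}\tilde D_{x'}$. If there were a common zero for all small $s$, then letting $s\to0$ would give, for some $i$,
\[
 \alpha_i^{L-1}D_x(\alpha_i)D_x(1/\alpha_i)=\alpha_i^{L-1}D_{x_I}(\alpha_i)D_{x_I}(1/\alpha_i).
\]
Both sides are polynomials in $\alpha=(\alpha_1,\dots,\alpha_{L-1})$. At $\alpha=0$, each side equals $D[0]D[L-1]$ for the corresponding $D$. There $D_x=1-z^{L-1}$, so the left side is $-1$. Also $D_{x_I}=z^{e+1}-z^e$ with $e=L-1-|I|$, so the right side is $0$ because $L\ge3$. The equality therefore fails for generic $\alpha$.
\end{proof}

Let $(x,\rho)$ be real and generic. We may also assume (C2), $x(1)\ne0$, and that the first and last coefficients of $m$ are nonzero. The set of complex rivals has odd cardinality and is closed under conjugation, so a real rival exists. It has the same norm as $x$, and hence lies in $\Theta$.

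Any $x'\ne x$ that is not a rival has $a\le2$, and does not match $x$ to order two. For a rival, $a\ge3$, both means are nonzero, and $m'\ne m$ by Lemma~\ref{lem:generic}. Lemma~\ref{lem:rigid} then gives $r=2$, so the pair is exceptional. By Lemma~\ref{lem:generic} there is no cancellation in $\Phi$ away from the origin. So $\Phi$ has a zero or pole in $(0,\infty)$ exactly when $m$ or $m'$ has a positive root.

In case 1, the proof of Theorem~\ref{thm:roots} shows that no rival matches $x$ to order two. Proposition~\ref{prop:estimator} and Theorem~\ref{thm:main}(3) give $\sigma^4$. In case 2, Theorem~\ref{thm:roots}(2) gives the lower bound $\sigma^6$ at small density. No rival matches $x$ to order three, which gives the upper bound.

Next, suppose that some rival matches $x$ to order two along a sequence $\gamma\uparrow1/2$. Pass to weak limits of the two location laws. The limits are stationary, separated and of intensity $1/(2L)$. Every interval of $2L$ sites then contains exactly one point almost surely, so each limit is a uniformly shifted copy of $2L\Z$. Identity \eqref{eq:pair} passes to the limit coefficient by coefficient, with $p=p'$. Lemma~\ref{lem:torsion} gives $m\tilde m=m'\tilde m'$, contradicting Lemma~\ref{lem:generic}. There are finitely many rivals, so none matches to order two once $\gamma$ is close enough to $1/2$. The sample complexity is then $\sigma^4$.

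Finally, let $x$ be real and generic, and let $\rho$ be close to $\delta_0$. If $x$ has a positive root, that root is simple and persists in $m$, so case 1 holds. If $x$ has no positive root, neither does its reversal. The branch of rivals through the reversal stays real, by uniqueness in the implicit function theorem. Having no root in $[0,\infty)$ is an open condition on real polynomials of degree $L-1$. So neither $m$ nor the mean polynomial of this rival has a positive root, and case 2 holds.\qed

\begin{thebibliography}{99}

\bibitem{ABLPSS}
E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon, and A.~Singer.
Multireference alignment is easier with an aperiodic translation distribution.
\emph{IEEE Trans. Inform. Theory}, 65(6), 2019.

\bibitem{APS}
E.~Abbe, J.~M. Pereira, and A.~Singer.
Estimation in the group action channel.
In \emph{IEEE International Symposium on Information Theory}, 2018.

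\bibitem{ABBE}
K.~Abraham, A.~Balanov, T.~Bendory, and C.~Esteve-Yag\"ue.
Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment.
arXiv:2510.17775, 2025.

\bibitem{BBE}
A.~Balanov, T.~Bendory, and D.~Edidin.
Orbit recovery under the rigid motions group.
arXiv:2512.07405, 2025.

\bibitem{BKB}
A.~Balanov, S.~Kreymer, and T.~Bendory.
A note on the sample complexity of multi-target detection.
arXiv:2501.11980, 2025.

\bibitem{BBKNPW}
A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein.
Estimation under group actions: recovering orbits from invariants.
\emph{Appl. Comput. Harmon. Anal.}, 66, 2023.

\bibitem{BNR}
A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet.
Optimal rates of estimation for multi-reference alignment.
\emph{Math. Stat. Learn.}, 2(1), 2020.

\bibitem{BBLLS19}
T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer.
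Multi-target detection with application to cryo-electron microscopy.
\emph{Inverse Problems}, 35(10), 2019.

\bibitem{BBLLS23}
T.~Bendory, N.~Boumal, W.~Leeb, E.~Levin, and A.~Singer.
Toward single particle reconstruction without particle picking: breaking the detection limit.
\emph{SIAM J. Imaging Sci.}, 16(2), 2023.

\bibitem{FMN}
V.~F\'eray, P.-L. M\'eliot, and A.~Nikeghbali.
\emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}.
Springer, 2016.

\bibitem{Henderson}
R.~Henderson.
The potential and limitations of neutrons, electrons and X-rays for atomic resolution microscopy of unstained biological molecules.
\emph{Q. Rev. Biophys.}, 28(2), 1995.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{KB}
S.~Kreymer and T.~Bendory.
Two-dimensional multi-target detection: an autocorrelation analysis approach.
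\emph{IEEE Trans. Signal Process.}, 70, 2022.

\bibitem{LBBS}
T.-Y. Lan, T.~Bendory, N.~Boumal, and A.~Singer.
Multi-target detection with an arbitrary spacing distribution.
\emph{IEEE Trans. Signal Process.}, 68, 2020.

\bibitem{LSSY}
A.~Little, D.~Sanz-Alonso, M.~Sweeney, and R.~Yang.
Functional multi-target detection via bispectrum inversion.
arXiv:2605.31579, 2026.

\bibitem{Polya}
G.~P\'olya.
\"Uber positive Darstellung von Polynomen.
\emph{Vierteljschr. Naturforsch. Ges. Z\"urich}, 73, 1928.

\bibitem{XLTK}
G.~Xu, H.~Liu, L.~Tong, and T.~Kailath.
A least-squares approach to blind channel identification.
\emph{IEEE Trans. Signal Process.}, 43(12), 1995.

\end{thebibliography}
\end{document}
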